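\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\,\mathrm d}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ELL}{\mathrm L}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\hat{\mathcal L}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\hU}{\hat{\mathcal U}}
\newcommand{\bF}{\hat\beta_{\mathrm F}}
\newcommand{\bI}{\hat\beta^\star_{\mathrm I}}
\newcommand{\bIF}{\hat\beta^\star_{\mathrm{IF}}}
\newcommand{\KF}{\hat K^*_{\mathrm F}}
\newcommand{\KIF}{\hat K^\star_{\mathrm{IF}}}

\title{\textbf{A short proof of the square-root limit for lifts of subgeometric diffusions}}
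\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.7em}
\setlength{\parindent}{0pt}

\begin{abstract}
Gao, Roberts and Wang bounded the acceleration that a second-order lift can
give to a reversible diffusion with no spectral gap. We derive their theorem by
expanding one square, $\int_0^T\|(\hL+\lambda)\hat P_tf\|^2\dif t\ge0$, at three
values of $\lambda$. The proof needs no duality theorem and no comparison theory
for transformed rate functions. It removes the auxiliary assumptions of the
original statement and slightly improves one constant.
\end{abstract}

\section{Introduction}

Adding a velocity variable to a reversible Markov process can make it converge
faster, but only by a limited amount. For Markov chains, both facts go back to
\citet{diaconis2000} and \citet{chen1999}. For diffusions, \citet{eberle2026a}
introduced second-order lifts, which include underdamped Langevin dynamics and
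the Zig-Zag process. They proved that the relaxation time of a lift is at least
a constant times the square root of that of the diffusion.

\citet[Theorem 5.1]{gao2026} obtained a counterpart for diffusions with no
spectral gap, in terms of weak Poincar\'e inequalities. Their proof, the only
one we know of, uses the Cauchy--Schwarz inequality to pass from a rate function
$K^*(v)$ to $K^*(v)^2/v$. This nonlinear step has to be justified. The new
function is shown to be convex, it is turned back into a weak inequality by
convex duality following \citet[Proposition 4]{andrieu2026}, and a comparison
theory for order-preserving maps of rate functions is developed in order to
invert the transformation. A separate estimate on $\|\hat P_tf-f\|$, taken from
\citet{eberle2026b}, then removes a time average.

In this note we replace all of these steps by the expansion of a square with a
free parameter $\lambda$. For fixed $\lambda$ the expansion is linear in the
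quantities being compared, so a weak Poincar\'e inequality can simply be
substituted into it. The same expansion removes the time average. We obtain
every conclusion of the original theorem, under fewer hypotheses.

The inequalities being compared, and the order in which they are compared, are
due to \citet{gao2026}. Our square is the one in the textbook proof of the
Cauchy--Schwarz inequality, and the saving comes from choosing $\lambda$ only
after taking the supremum over test functions. Testing a lift on functions of
the position is the idea of \citet{eberle2026a}, and writing the optimal rate
function as a supremum follows \citet{andrieu2026}.

Sections~\ref{sec:lift} and~\ref{sec:wpi} give the definitions.
Section~\ref{sec:comparison} expands the square, and Section~\ref{sec:main}
states and proves the theorem. Section~\ref{sec:examples} contains examples.

\section{Second-order Lift Structure}
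\label{sec:lift}

Let $\mu$ be a probability measure on $S$, let
$\hat\mu(\mathrm dx,\mathrm dv)=\mu(\mathrm dx)\kappa(x,\mathrm dv)$ be a
probability measure on $S\times V$ with first marginal $\mu$, and put
$\pi(x,v)=x$. Let $(P_t)_{t\ge0}$ be the semigroup of a $\mu$-reversible
diffusion, and $(\hat P_t)_{t\ge0}$ that of a Markov process with invariant
measure $\hat\mu$. These are strongly continuous contraction semigroups on the
real spaces $\ELL^2(\mu)$ and $\ELL^2(\hat\mu)$, with generators $\cL$ and
$\hL$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in both spaces, and
$\ELL^2_0$ for the functions of mean zero.

\begin{definition}\citep[Definition 1]{eberle2026a}
We call $\hL$ a \emph{second-order lift} of $\cL$ if, for all
$g,h\in\cD(\cL)$, we have $g\circ\pi\in\cD(\hL)$ and
\begin{equation}
\label{eq:lift}
\langle h\circ\pi,\hL(g\circ\pi)\rangle=0,\qquad
\langle\hL(g\circ\pi),\hL(h\circ\pi)\rangle=2\langle g,-\cL h\rangle .
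\end{equation}
\end{definition}

\section{Weak Poincar\'e inequalities}
\label{sec:wpi}

Write $\|f\|_\osc=\operatorname{ess\,sup}f-\operatorname{ess\,inf}f$. Our test
functions are
\[
\cU:=\{g\in\ELL^2_0(\mu)\cap\cD(\cL):\|g\|_\osc\le1\},\qquad
\hU:=\{f\in\ELL^2_0(\hat\mu)\cap\cD(\hL):\|f\|_\osc\le1\}.
\]
Fix a duration $T\in(0,\infty)$. To each $f\in\hU$ we attach three numbers,
\[
A:=\int_0^T\|\hat P_tf\|^2\dif t,\qquad
D:=\int_0^T\langle\hat P_tf,-\hL\hat P_tf\rangle\dif t,\qquad
I:=\int_0^T\|\hL\hat P_tf\|^2\dif t .
\]
Let $\mathcal B$ be the set of nonincreasing functions
$\beta:(0,\infty)\to[0,\infty)$ that tend to $0$ at infinity.

\begin{definition}\citep{rockner2001,brigati2026,gao2026}
\label{def:wpi}
Let $\beta\in\mathcal B$. The \emph{weak Poincar\'e inequality} for $\cL$, and
its \emph{flow}, \emph{iterated} and \emph{iterated flow} versions for $\hL$,
are
\begin{align*}
\|g\|^2&\le s\langle g,-\cL g\rangle+\beta(s), \tag{WPI}\\
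A&\le sD+\beta(s), \tag{WFPI}\\
\|\hat P_tf\|^2&\le s\|\hL\hat P_tf\|^2+\beta(s), \tag{WIPI}\\
A&\le sI+\beta(s), \tag{WIFPI}
\end{align*}
each required for all $s>0$, $t\ge0$, $g\in\cU$ and $f\in\hU$.
\end{definition}

By homogeneity, these are the usual inequalities with remainder
$\beta(s)\|f\|_\osc^2$. Unbounded test functions add nothing; see the Appendix.

\begin{definition}\citep{andrieu2022,gao2026}
\label{def:rate}
The \emph{$K^*$ function} of $\beta\in\mathcal B$ is
\[
K^*(v):=0\vee\sup_{u>0}\{uv-u\beta(1/u)\},\qquad v\ge0 .
\]
The \emph{convergence bound} corresponding to a measurable
$K:(0,T/4]\to[0,\infty]$ is
\[
\gamma(t):=\inf\{x\in(0,T/4]:F(x)\le t\},\qquad\text{where}\quad
F(x):=\int_x^{T/4}\frac{\mathrm dv}{2K(v)} .
\]
\end{definition}

Thus $\gamma=F^{-1}$ when $F$ is invertible. If $\KF$ is the $K^*$ function of
$\bF\in\mathcal B$, then setting $u=1/s$ shows that the $\bF$-WFPI says exactly
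that $\KF(A)\le D$ on $\hU$. It is therefore also called a $\KF$-WFPI. The name
of $\gamma$ comes from the resulting estimate
$\int_t^{t+T}\|\hat P_rf\|^2\dif r\le\gamma(t)$
\citep[Theorem 3.2]{gao2026}, which we shall not use.

\section{Comparison of the WPIs}
\label{sec:comparison}

\begin{definition}
\label{def:optimal}
For $s>0$, the \emph{optimal} functions are
\begin{gather*}
\beta^\star(s):=\sup_{g\in\cU}\{\|g\|^2-s\langle g,-\cL g\rangle\},\\
\bI(s):=\sup_{f\in\hU}\{\|f\|^2-s\|\hL f\|^2\},\qquad
\bIF(s):=\sup_{f\in\hU}\{A-sI\}.
\end{gather*}
\end{definition}

These functions are finite, nonincreasing and nonnegative, the last because $0$
is a test function. By definition they are the smallest remainders for which
the WPI, the WIPI and the WIFPI hold. For the WIPI, the case $t=0$ suffices
because a Markov semigroup does not increase oscillation, so that
$\hat P_t\hU\subset\hU$. To show that one of these functions lies in
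$\mathcal B$, it only remains to check that it tends to $0$.

All our comparisons come from the first inequality below.

\begin{lemma}
\label{lem:square}
For every $f\in\hU$ and $\lambda>0$,
\begin{equation}
\label{eq:square}
2\lambda D\le\lambda^2A+I .
\end{equation}
Moreover,
\begin{equation}
\label{eq:basic}
2D=\|f\|^2-\|\hat P_Tf\|^2,\qquad
T\|\hat P_Tf\|^2\le A\le T\|f\|^2,\qquad
I\le T\|\hL f\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have
$I-2\lambda D+\lambda^2A=\int_0^T\|(\hL+\lambda)\hat P_tf\|^2\dif t\ge0$.
The identity in \eqref{eq:basic} is the integral of
$\frac{\mathrm d}{\mathrm dt}\|\hat P_tf\|^2
=2\langle\hat P_tf,\hL\hat P_tf\rangle$. The inequalities in \eqref{eq:basic}
hold because the $\hat P_t$ are contractions and $\hL\hat P_tf=\hat P_t\hL f$.
\end{proof}

\section{Main result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\hL$ be a second-order lift of $\cL$ that satisfies a WFPI with duration
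$T$. Let $\bF\in\mathcal B$ be any function for which this WFPI holds, and let
$\KF$ be its $K^*$ function.
\begin{enumerate}
\item For all $s>0$,
\begin{equation}
\label{eq:chain}
\frac T2\,\beta^\star(2T^2+4s)\;\le\;\frac T2\,\bI(T^2+2s)\;\le\;\bIF(s)
\;\le\;2\bF(\sqrt s).
\end{equation}
In particular $\beta^\star,\bI,\bIF\in\mathcal B$, the lift satisfies a
$\bI$-WIPI and a $\bIF$-WIFPI, and $\bIF(s)\ge\frac T2\beta^\star(4T^2+4s)$.
\item Let $\KIF$ be the $K^*$ function of $\bIF$. For all $v\ge0$,
\begin{equation}
\label{eq:root}
\KF(v)\le\sqrt{v\,\KIF(v)} .
\end{equation}
The convergence bounds $\gamma$ and $\hat\gamma_{\mathrm{IF}}$ corresponding to
the left and right sides of \eqref{eq:root} satisfy
$\gamma\ge\hat\gamma_{\mathrm{IF}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains Theorem 5.1 of \citet{gao2026}. As in their proof, the WIFPI
function is the optimal one, so it does not depend on the choice of $\bF$. Its
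lower bound passes to every other WIFPI function. Three of their hypotheses are
not needed: the WPI for $\cL$, their Assumption 4.1 on the map
$K^*\mapsto(K^*)^2/v$, and the condition that $\KIF$ lie in the image of a
prescribed class under this map.
\end{remark}

The proof applies \eqref{eq:square} three times. The first choice of $\lambda$
removes the time average, the second turns the WFPI into a WIFPI, and the third
gives \eqref{eq:root}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1.} If $g\in\cU$, then $f=g\circ\pi$ lies in $\hU$, with
$\|f\|=\|g\|$ and, by \eqref{eq:lift},
$\|\hL f\|^2=2\langle g,-\cL g\rangle$. Hence
\begin{equation}
\label{eq:restrict}
\beta^\star(2r)\le\bI(r),\qquad r>0,
\end{equation}
which gives the first inequality in \eqref{eq:chain}. Now let $f\in\hU$ be
arbitrary. With $\lambda=1/T$, \eqref{eq:square} reads $2TD\le A+T^2I$. So by
\eqref{eq:basic} and the definition of $\bIF$,
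\[
T\|f\|^2\le A+2TD\le2(A-sI)+(T^2+2s)I\le2\bIF(s)+T(T^2+2s)\|\hL f\|^2 .
\]
This gives the second inequality in \eqref{eq:chain}.

\emph{Step 2.} Let $0<\lambda\le u$, and put $b=\bF(1/u)$ and
$w=2\lambda u-\lambda^2>0$. The WFPI says that $D\ge u(A-b)$. Substituting this
into \eqref{eq:square} gives $wA-I\le2\lambda ub$ for all $f\in\hU$, that is,
\begin{equation}
\label{eq:key}
w\,\bIF(1/w)\le2\lambda ub .
\end{equation}
For $\lambda=u=s^{-1/2}$ we have $w=1/s$, and \eqref{eq:key} is the third
inequality in \eqref{eq:chain}. Since $\bF$ tends to $0$, so do all three
optimal functions. Also $\beta^\star(2T^2+4s)\ge\beta^\star(4T^2+4s)$ by
monotonicity. This proves part~1.

\emph{Step 3.} For \eqref{eq:root} we must show that
$u(v-b)\le(v\KIF(v))^{1/2}$ for each $u>0$, where again $b=\bF(1/u)$. This is
clear if $v\le b$. Otherwise take $\lambda=u(v-b)/v\in(0,u]$ in
\eqref{eq:key}. Then
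\[
\KIF(v)\ge wv-w\,\bIF(1/w)\ge2\lambda u(v-b)-\lambda^2v=\frac{u^2(v-b)^2}{v},
\]
as required. Finally, in Definition~\ref{def:rate} a smaller $K$ gives a larger
$F$, and hence a larger $\gamma$. So $\gamma\ge\hat\gamma_{\mathrm{IF}}$.
\end{proof}

\section{Examples}
\label{sec:examples}

The two ends of \eqref{eq:chain} display the square-root limit directly: every
WFPI function of every lift satisfies
\begin{equation}
\label{eq:direct}
\bF(s)\ge\frac T4\,\beta^\star(2T^2+4s^2),\qquad s>0 .
\end{equation}

\subsection{Exponential case}

Suppose that the lift satisfies the flow Poincar\'e inequality $A\le D/\nu$ of
\citet{eberle2025}. Since $A\le T$ and $D\ge0$, we may take
$\bF(s)=T\mathbf 1_{\{s<1/\nu\}}$. Then \eqref{eq:direct} gives
$\beta^\star(2T^2+4/\nu^2)=0$. By the Appendix, this is a Poincar\'e inequality
for $\cL$, so its spectral gap satisfies
\[
\frac1{\gap(\cL)}\le2T^2+\frac4{\nu^2}.
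\]
This has the square-root order found by \citet{eberle2026a}.

\subsection{Polynomial case}

A fourth choice of $\lambda$ bounds the worst-case error itself, with no WFPI
assumed. The result is a weak analogue of the lower bound on relaxation times in
\citet[Theorem 7]{eberle2026b}.

\begin{proposition}
\label{prop:error}
For every second-order lift and every $t>0$,
\[
\sup_{f\in\hU}\|\hat P_tf\|^2\ge\tfrac12\,\beta^\star(8t^2).
\]
In particular, if $\beta^\star(s)\ge c_0s^{-c_1}$ for large $s$, then the
supremum is at least $\frac12c_08^{-c_1}t^{-2c_1}$ for large $t$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:square} with $T=t$ and $\lambda=1/(2t)$ gives
\[
\|f\|^2-\|\hat P_tf\|^2=2D\le\frac A{2t}+2tI
\le\tfrac12\|f\|^2+2t^2\|\hL f\|^2 .
\]
So the supremum is at least $\frac12\bI(4t^2)$. Now apply \eqref{eq:restrict},
which used only the lift property.
\end{proof}

The exponent $2c_1$ is the one that \citet[Section 6.2]{gao2026} obtain for the
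convergence bound $\gamma$.

\subsection{Example: Cauchy distribution}

Let $\mu$ be the standard Cauchy law and $\cL$ the overdamped Langevin
generator, so that $\langle g,-\cL g\rangle=\frac12\int(g')^2\dif\mu$. Fix
$\phi\in C_c^\infty((1,4))$ with $0\le\phi\le1$ and $\phi=1$ on $[2,3]$. For
$R\ge1$, let $g_R\in\cU$ be $\phi(\cdot/R)$ minus its mean. Its values on
$(-\infty,0]$ and on $[2R,3R]$ differ by $1$, so there are constants $c,C>0$
such that
\[
\|g_R\|^2\ge\tfrac12\mu([2R,3R])\ge\frac cR,\qquad
\langle g_R,-\cL g_R\rangle\le\frac{\|\phi'\|_\infty^2}{2R^2}\,\mu([R,4R])
\le\frac C{R^3}.
\]
For large $s$, the choice $R=\sqrt{2Cs/c}$ gives $\beta^\star(s)\ge c/(2R)$,
which is of order $s^{-1/2}$. By Proposition~\ref{prop:error}, no second-order
lift has a worst-case squared error of smaller order than $t^{-1}$. This is the
rate that \citet[Section 6.3]{gao2026} conjecture for the Zig-Zag process. We do
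not address the matching upper bound.

\section*{AI Statement}

This note, including its proofs, was produced by an AI model.

\section{Appendix}

For an unbounded test function, the remainder $\beta(s)\|f\|_\osc^2$ is
infinite unless $\beta(s)=0$. If $\beta(s)=0$, the inequalities of
Definition~\ref{def:wpi} at that value of $s$ extend to all centred functions in
the domain, with no remainder.

To see this, let $g\in\ELL^2_0(\mu)\cap\cD(\cL)$, and choose bounded centred
functions $h_n\to g-\cL g$ in $\ELL^2(\mu)$. The functions
$g_n=(1-\cL)^{-1}h_n=\int_0^\infty e^{-t}P_th_n\dif t$ are bounded, centred and
in $\cD(\cL)$. They satisfy $g_n\to g$ and $\cL g_n=g_n-h_n\to\cL g$. The same
construction works for $\hL$, and every term in Definition~\ref{def:wpi} is
continuous under this convergence.

\end{document}
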